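# Randomized Spectral Clustering with the Optimal Approximation Constant, Down to Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Guo and Chang proved that a randomized low-rank sketch of a stochastic block model lies within $C\sqrt{n\alpha_n}$ of the population matrix in spectral norm, where $\alpha_n\gtrsim \log n/n$ bounds the edge probabilities. We find the best constant in a bound of this kind and attain it down to average degree one. For every $\epsilon>0$, a randomized algorithm making $O(\epsilon^{-1}\log n)$ passes over the edges has error at most $(1+\epsilon)\sqrt{n\alpha_n}$ whenever $1/n\le\alpha_n=o(1)$. The rank, community sizes and eigenvalues are arbitrary, and $\alpha_n$ need not be known. No estimator has a smaller constant when the degrees diverge, and the original sketch has constant at least two. At bounded maximum expected degree $d\ge1$, the exact minimax error of low-rank estimators is $\sqrt d$. We also treat misclassification, random edge sampling and dense networks.

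## 1 Introduction

Spectral clustering finds communities in a network by forming a low-rank summary of the adjacency matrix $A$ and grouping its rows. For large networks the summary is often computed by randomized sketching (Halko et al., 2011). The statistical question is how far this summary lies from the population matrix $P$.

Zhang, Guo and Chang (2020), henceforth ZGC, studied this question for stochastic block models (SBMs) of arbitrary rank. Their main theorem bounds the error of the random projection sketch $\tilde A^{\rm rp}$ by
$$\|\tilde A^{\rm rp}-P\|\le C\sqrt{n\alpha_n}.\tag{1.1}$$
It assumes $\max_{ij}P_{ij}\le\alpha_n$ with $\alpha_n\ge c\log n/n$, and it uses a number of power iterations polynomial in $n$. Their other guarantees for this sketch are deduced from (1.1).

The order of (1.1) is well understood. It is minimax (Gao et al., 2015), trimming extends it to bounded degrees (Chin et al., 2015; Le et al., 2017), and logarithmically many iterations suffice (Halko et al., 2011). Less is known about the constant. The adjacency matrix has constant $2$ when the degrees are much larger than $\log n$, and an unbounded constant when they are much smaller (Benaych-Georges et al., 2019, 2020). The trimming results leave it unspecified.

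We show that the optimal constant is $1$. The main difficulty is at low degree, where the leading eigenvectors of $A$ can be uninformative. There we combine the two kinds of randomization considered by ZGC. A random projection is propagated along short non-backtracking walks, and a small fresh sample of edges is applied between consecutive blocks of walks. Each sample makes the noise entering the next block nearly isotropic, so only the Frobenius norm of the walk matrix matters. Further samples determine the small core matrix through a norm-preserving completion. At high degree we equalize the row variances by enlarging $A$, and then shrink the eigenvalues of the sketch.

There are three contributions. First, we replace $C$ in (1.1) by $1+\epsilon$ for all $1/n\le\alpha_n=o(1)$, using logarithmically many passes. Second, we prove matching lower bounds, and we show that no choice of core brings the original sketch below constant $2$. Third, we obtain the optimal constant under uniform edge sampling, even when only a linear number of edges is kept.

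Section 2 gives the setting and Section 3 the algorithms. Section 4 states the main results and Section 5 extends them. Section 6 discusses earlier work and Section 7 concludes. The proofs are in the supplemental material.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $M_{i*}$ for the $i$th row of $M$, and $\preceq$ for the semidefinite order. Limits are taken as $n\to\infty$ along an arbitrary sequence of models. "Whp" means with probability tending to one. Throughout, $\epsilon\in(0,1/10]$ is fixed and
$$\rho=1+\epsilon,\qquad \ell=\log n .$$

### 2.2 Stochastic block model

Let $P\in[0,1]^{n\times n}$ be symmetric, with rank at most $K'\le n$. The matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}\sim{\rm Bernoulli}(P_{ij})$, $i<j$, are independent. In an SBM, $P=\Theta B\Theta^\top$, where $\Theta$ is the membership matrix of $K$ communities of sizes $n_1,\dots,n_K$. Let $\alpha_n\ge\max_{ij}P_{ij}$, and put
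$$d=\max_i\sum_jP_{ij},\qquad v_i=\sum_{j\ne i}P_{ij}(1-P_{ij}),\qquad v=\max_iv_i .$$
Thus $v\le d\le n\alpha_n$.

### 2.3 Spectral clustering via random projection

ZGC draw a standard Gaussian $n\times(K'+r)$ matrix $\Omega$, take an orthonormal basis $Q$ of the range of $A^{2q+1}\Omega$, and set $\tilde A^{\rm rp}=QQ^\top AQQ^\top$. This range can miss an eigenvalue of $P$ close to $2\sqrt{n\alpha_n}$.

**Proposition 1.** *Let $\ell^5\le n\alpha_n=o(n)$, $r=o(n)$ and $q\to\infty$. There is an SBM with $K=K'=2$ and entries at most $\alpha_n$ such that, whp, every matrix $M$ with columns in the range of $Q$ satisfies $\|M-P\|\ge(2-3\epsilon)\sqrt{n\alpha_n}$.*

## 3 Randomized spectral clustering

Our estimator $\hat P$ is the output of Algorithm 1 if the largest degree in $A$ is at most $\ell^6$, and of Algorithm 2 otherwise. Its only inputs are $A$, $K'$ and $\epsilon$, and its rank is at most $K'$. Communities are estimated by $k$-means on the rows of $\hat P$.

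### 3.1 Networks of low degree

Put
$$L=\lceil\ell^{1/2}\rceil,\quad L'=\lceil\ell^{3/4}\rceil,\quad T=\lceil 8L/\epsilon\rceil,\quad \eta=\frac{\epsilon}{T+2L+2},\quad w=\min\{K',\lceil\ell^{16}\rceil\}.$$

**Algorithm 1** (Random projection with interleaved edge samples)

1. Label the edges independently. Label $0$ has probability $1-\epsilon$, and each of $1,\dots,T+2L+2$ has probability $\eta$. Let $A_t$ be the adjacency matrix of the edges labelled $t$. Let $(N_k)_{ij}$ count the non-backtracking walks of length $k$ from $i$ to $j$ in $A_0$.
2. Draw a standard Gaussian $n\times w$ matrix $\Omega$. Set $Y_0=N_{L'}\Omega$ and $Y_t=N_LA_tY_{t-1}$ for $1\le t\le T$. Let $Q$ be an orthonormal basis of the range of $Y_T$, and let $\Pi=I-QQ^\top$.
3. Set $Z_1=\eta^{-1}A_{T+1}Q$ and $Z_k=\eta^{-1}A_{T+k}\Pi Z_{k-1}$ for $2\le k\le2L+2$. Let $\hat M_k$ be the symmetric part of $Q^\top Z_k$.
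4. Let $\mu_0$ be the least element of $\{1,\rho,\rho^2,\dots\}$ with $\|\sum_{j=1}^{L+1}\mu_0^{-2j}\hat M_{2j}\|\le1$. Set $\hat C=\sum_{j=0}^L(\rho^2\mu_0)^{-2j}\hat M_{2j+1}$.
5. Output $Q\hat CQ^\top$ if $\|\hat C\|\le\ell^7$, and $0$ otherwise.

The term $\hat M_1$ estimates the usual core $Q^\top PQ$. The remaining terms compensate for the part of $P$ outside the range of $Q$.

### 3.2 Networks of high degree

For symmetric $n\times n$ matrices $X$ and $W$, define the matrix with $\lceil\ell\rceil+1$ block rows
$$\mathcal J(X,W)=\begin{pmatrix}X&W&&\\W&0&I&\\&I&0&\ddots\\&&\ddots&\ddots\end{pmatrix}.$$
Let $\chi_{-1}=0$, $\chi_0=1$ and $\chi_{k+1}(x)=x\chi_k(x)-\chi_{k-1}(x)$. These Chebyshev polynomials satisfy $\chi_k(z+z^{-1})=\sum_{j=0}^kz^{k-2j}$.

Let $f$ be the odd function with $f=0$ on $[0,2]$ and $f(z+z^{-1})=\phi(z)$ for $z\ge1$. Here $\phi=0$ on $[1,\rho]$, $\phi(z)=z$ for $z\ge1+2\epsilon$, and $\phi$ is linear in between.

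**Algorithm 2** (Random projection with equalized variances)

1. Let $\hat v_i$ be the degree of node $i$. Put $\hat v=\max_i\hat v_i$, $\hat W={\rm diag}(\sqrt{1-\hat v_i/\hat v})$ and $\mathcal A=\mathcal J(A/\sqrt{\hat v},\hat W)$.
2. Draw a standard Gaussian $\Omega$ with $K'$ columns. Let $Q$ be an orthonormal basis of the range of $\chi_q(\mathcal A)\Omega$, where $q=\lceil20\ell/\epsilon\rceil$.
3. Output the top left $n\times n$ block of $\sqrt{\hat v}\,Qf(Q^\top\mathcal AQ)Q^\top$.

**Remark 1.** If $D_0$ is the degree matrix of $A_0$, then $N_1=A_0$, $N_2=A_0^2-D_0$, and $N_{k+1}=A_0N_k-(D_0-I)N_{k-1}$ for $k\ge2$. Hence both algorithms make $O(\ell/\epsilon)$ passes over the edges. With $e(A)$ edges, they produce $\hat P$ in factored form using $O(\epsilon^{-1}K'(e(A)+n\ell)\ell+nK'^2\ell)$ exact arithmetic operations.

## 4 Theoretical analysis

### 4.1 Random projection

**Theorem 1.** *If $\alpha_n\to0$, then whp*
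$$\|\hat P-P\|\le(1+10\epsilon)\max\{1,\ d,\ n\alpha_n/\log n\}^{1/2}.\tag{4.1}$$
*In particular, if $n\alpha_n\ge1$, then whp*
$$\|\hat P-P\|\le(1+10\epsilon)\sqrt{n\alpha_n}.\tag{4.2}$$

The maximum in (4.1) equals $d$ whenever $d\ge1$ and $\alpha_n\le d\log n/n$. In that case, a unit eigenvector of $P$ with eigenvalue $\lambda\neq0$ has squared projection at least $1-(1+10\epsilon)^2d/\lambda^2$ on the range of $\hat P$. For equal expected degrees and small $\epsilon$, this is informative down to the Kesten–Stigum threshold $\lambda^2=d$.

For the lower bounds, let $1\le d_n\le n/2$. Let $\mathcal S_K$ be the set of SBM matrices with at most $K$ communities, rank at most two, row sums at most $d_n$, and entries at most $2d_n/n$. Put $\nu_n=\sqrt{d_n(1-d_n/n)}$.

**Theorem 2.** *(a) Every estimator $M$ whose rank is bounded by a sequence $r_n=o(n)$ satisfies*
$$\sup_{P\in\mathcal S_2}\mathbb P\big(\|M-P\|\ge(1-\epsilon)\nu_n\big)\to1 .$$
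*(b) If $d_n\to\infty$, there is $K=K(\epsilon)$ such that every estimator $M$, of any rank, satisfies*
$$\liminf_n\sup_{P\in\mathcal S_K}\mathbb P\big(\|M-P\|\ge(1-\epsilon)\nu_n\big)>0 .$$
*When $d_n\to\infty$, both parts hold with the entries bounded by $d_n/n$.*

For every $1\le d_n=o(n)$, the smallest error that a low-rank estimator can guarantee whp on $\mathcal S_K$, $K\ge2$, is therefore $(1+o(1))\sqrt{d_n}$. When $n\alpha_n\to\infty$, the constant $1$ in (4.2) is optimal among all estimators.

We next turn to clustering. Let $L_1(\hat\Theta,\Theta)$ be the sum over communities of the fraction of misclustered nodes, minimized over relabellings. Let $\Delta$ be the least distance between rows of $P$ from different communities, and let $\Psi$ be the right side of (4.1).

**Theorem 3.** *Consider an SBM with $\alpha_n\to0$. Let $\hat\Theta$ be an optimal $k$-means partition of the rows of $\hat P$ into $K$ groups. Then whp*
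$$L_1(\hat\Theta,\Theta)\le\frac{32K'\Psi^2}{\Delta^2\min_kn_k},\tag{4.3}$$
*provided the right side is less than one.*

Let $\gamma_n$ be the smallest nonzero singular value of $P$, and let $\delta_n$ be the separation between communities of the rows of its eigenvector matrix. Then $\Delta\ge\gamma_n\delta_n$, so (4.3) gives the rate in Theorem 2 of ZGC without their logarithmic degree condition.

### 4.2 Random sampling

Keep each edge independently with probability $p$. Apply our estimator to the sampled graph, divide by $p$, and call the result $\hat P^{\rm rs}$. The sampled graph has population matrix $pP$, so Theorems 1 and 2 immediately give the following.

**Theorem 4.** *If $p\alpha_n\to0$ and $pn\alpha_n\ge1$, then whp $\|\hat P^{\rm rs}-P\|\le(1+10\epsilon)\sqrt{n\alpha_n/p}$. If $1\le pd_n=o(n)$, the error on $\mathcal S_2$ is whp at most $(1+10\epsilon)\sqrt{d_n/p}$, and no estimator of rank $o(n)$ based on the sampled graph guarantees $(1-\epsilon)\sqrt{d_n/p}$.*

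The corresponding bound of ZGC contains the term $\sqrt{\log n}/p$, which is of larger order when $pn\alpha_n=o(\log n)$.

## 5 Extensions

Theorem 1 uses no block structure, so it covers degree-corrected block models as stated.

If $\alpha_n$ does not vanish, degrees no longer estimate the row variances, and we use a pilot sketch instead. Compute $\tilde A^{\rm rp}$ with $r=q=\lceil\ell\rceil$. Given $\tau_n\to\infty$, let $\Pi_0$ project onto its eigenvectors with absolute eigenvalue at least $\tau_n\sqrt{d_{\max}}$, where $d_{\max}$ is the largest observed degree. Run Algorithm 2 with $\hat v_i=\|(I-\Pi_0)Ae_i\|^2$.

**Theorem 5.** *Consider an SBM with $K'\le K$, $\limsup\alpha_n<1$, $d\ge\ell^6$ and $\min_kn_k\ge\tau_n^4$. Whp the resulting estimator satisfies $\|\hat P-P\|\le(1+3\epsilon)\sqrt v$.*

For $\alpha_n\le1/2$ we have $v\le n\alpha_n(1-\alpha_n)$. This matches Theorem 2, whose hard instances have communities of linear size.

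## 6 Related work and discussion

*Sketching and clustering.* Halko et al. (2011) and Musco and Musco (2015) compare a sketch with the best low-rank approximation of $A$. The sketching step of Algorithm 2 follows their analyses. Zhang and Tang (2022) give subspace and entrywise bounds for the randomized SVD under signal-to-noise conditions, with unspecified constants. Theorem 3 uses the argument of Lei and Rinaldo (2015), applied to the low-rank estimate as in Zhou and Amini (2019). For well-separated communities, exponentially small misclassification rates are known (Zhang, 2024), and we do not improve them.

*Sharp constants.* For low-rank matrices in i.i.d. noise, Gavish and Donoho (2017) and Leeb (2020) derive optimal shrinkers for spectral loss, and Montanari et al. (2018) obtain minimax constants. Our $f$ is a continuous version of the Gavish–Donoho rule. By Proposition 1, shrinking the usual sketch cannot reach constant $1$ for SBMs. The enlargement $\mathcal J$ is a symmetric linearization of a matrix of Bethe Hessian type (Saade et al., 2014). Its analysis relies on Brailovskaya and van Handel (2024), on a factorization related to Lehner's (1999) formula, and on the gradual exchange technique of Berg (1975).

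*Bounded degree.* Non-backtracking methods reach the Kesten–Stigum threshold (Mossel et al., 2018; Bordenave et al., 2018; Abbe and Sandon, 2018). See Dong and McKenzie (2026) for the Bethe Hessian. The closest works are Stephan and Massoulié (2020) and Bordenave et al. (2023), which compute outlying eigenvalues and eigenvector overlaps. The approximate eigenvectors and walk counts below come from this literature. The iteration is a form of the noisy power method (Hardt and Price, 2014). The core is a data-driven version of the completion of Parrott (1978) and Davis et al. (1982). Theorem 2(a) uses the second moment method as in Banks et al. (2018). To our knowledge, the exact spectral-norm risk for sparse graphs has not been determined before.

## 7 Conclusion

Randomized sketching can attain the optimal spectral-norm constant in logarithmically many passes, even at bounded degree.

The results have limits. They are asymptotic, the logarithmic parameters are not tuned for practice, and we do not prove a polynomially small failure probability. Dense models with communities of bounded size are not covered. At bounded degree, we do not know whether estimators of linear rank can beat $\sqrt d$.

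# Supplemental Material

The letter $C$ denotes a constant that may change between occurrences, and $n$ is large in terms of $\epsilon$. We use the bound $\mathbb P(\sigma_{\min}(G)\le t/\sqrt m)\le Ct$ for an $m\times m$ standard Gaussian matrix $G$ (Edelman, 1988).

## Proof of Proposition 1

Take $n_1=\lceil(1-\epsilon)n\rceil$, $n_2=n-n_1$, $a=2(1-\epsilon)\sqrt{n\alpha_n}$ and $B={\rm diag}(\alpha_n,a/n_2)$. Then $A=A^{(1)}\oplus A^{(2)}$. The norm of $A^{(2)}$ is at most its largest degree, which is $(1+o_P(1))a$. The spectrum of $A^{(1)}$ follows the semicircle law with edge $2\sqrt{n_1\alpha_n}\ge a/\sqrt{1-\epsilon}$. Hence for some $c>0$, whp at least $cn$ of its eigenvalues exceed $(1+c)a$.

Since $\Omega$ has $o(n)$ columns, whp $\|\Omega\|=O(\sqrt n)$, and its projection on those eigenvectors has smallest singular value of order $\sqrt n$. So for every vector in the range of $A^{2q+1}\Omega$, the norm of the second block is $O((1+c/2)^{-2q})$ times that of the first.

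Let $u$ be the normalized indicator of the second community. Then $\|Q^\top u\|=o_P(1)$, and $\|M-P\|\ge\|(I-QQ^\top)Pu\|=(1-o_P(1))a$. ∎

## Proof of Theorem 1

### Part I. Algorithm 1

In this part we assume $d\le2\ell^6$ and $\alpha_n\le\alpha:=\ell^{16}/n$, and we replace $d$ by $\max\{d,1\}$. Put
$$P_0=(1-\epsilon)P,\quad d_0=(1-\epsilon)d,\quad H=\frac{P_0}{\sqrt{d_0}},\quad F_k=\frac{N_k}{d_0^{k/2}},\quad S_t=\frac{(1-\epsilon)A_t}{\eta\sqrt{d_0}}.$$
The entries of $H$ are at most $\alpha$, and $\|H\|_F^2\le n\alpha=\ell^{16}$. Define
$$G_k=\sum_{s=0}^kH^{k-s}\,{\rm diag}(d_0^{-s}P_0^s\mathbf 1)\,H^{k-s}.$$
The diagonal factors have entries in $[0,1]$, so $G_k\preceq\sum_{j=0}^kH^{2j}$.

**Lemma 1.** *Whp, for $k\in\{L,L'\}$ and $\delta_k=n^{-1/2}\ell^{Ck}$,*
$$\|F_k\|_F\le\ell\sqrt n,\qquad\|H(F_k-H^k)H\|\le\delta_k,\qquad\|H(F_k^2-G_k)H\|\le\delta_k .$$

*Proof.* Consider tuples of at most four non-backtracking walks of length $k$ in the complete graph. Group them by their pattern of coinciding vertices. There are at most $(4k+4)^{4k+4}\le\ell^{Ck}$ patterns.

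If the union of the walks has $a$ vertices and $b$ edges, the expected number of occurrences of the pattern in $A_0$ is at most $n^a\alpha^b\le n^{a-b}\ell^{Ck}$. For a connected union, $a-b\le1$, with equality exactly for trees. Since $d_0\ge0.9$, negative powers of $d_0$ are absorbed in $\ell^{Ck}$.

Fix $x,y\in[-1,1]^n$. The form $x^\top N_ky$ is a sum over single walks. The form $x^\top N_k^2y$ is a sum over pairs of walks with a common start. Patterns that are not trees contribute $O(\ell^{Ck})$ to either mean.

A non-backtracking walk in a tree is a path. So the only tree pattern for one walk is a path. The tree patterns for a pair consist of two paths that share their first $s$ steps, $0\le s\le k$, and are disjoint afterwards. Allowing non-injective labellings of a tree on $a$ vertices changes its sum by at most $a^2(n\alpha)^{a-1}\le\ell^{Ck}$. The unrestricted sums are
$$x^\top P_0^ky\qquad\text{and}\qquad\sum_j(P_0^s\mathbf 1)_j(P_0^{k-s}x)_j(P_0^{k-s}y)_j .$$

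Two summands of either form are independent unless they share an edge, in which case their union is connected. Both variances are therefore at most $n\ell^{Ck}$. Consequently
$$\mathbb E\big(x^\top(F_k-H^k)y\big)^2+\mathbb E\big(x^\top(F_k^2-G_k)y\big)^2\le n\ell^{Ck}.$$
Apply this to all pairs of columns of $H/\alpha$. The last two matrices in the lemma then have expected squared Frobenius norm at most $n^3\alpha^4\ell^{Ck}\le\ell^{Ck}/n$.

Finally, $\|N_k\|_F^2$ counts pairs of walks with the same start and the same end. Such a pair forms a tree only if the walks coincide. Thus $\mathbb E\|F_k\|_F^2\le d_0^{-k}\mathbf 1^\top P_0^k\mathbf 1+\ell^{Ck}\le2n$. Markov's inequality completes the proof. ∎

Let $\mathcal F_t$ be generated by $\Omega,A_0,\dots,A_t$.

**Lemma 2.** *Let $t\ge1$, and let $X,Y$ be $\mathcal F_{t-1}$-measurable matrices. With probability at least $1-\ell^{-20}$,*
$$\|X(\eta^{-1}A_t-P)Y\|_F\le\ell^Cn^{-1/2}\|X\|_F\|Y\|_F .$$
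*The same bound holds with $S_t-H$ in place of $\eta^{-1}A_t-P$.*

*Proof.* Let $s\le1$ be the total probability of the labels below $t$. Let $a_{ij}\sim{\rm Bernoulli}(sP_{ij})$ indicate that $ij$ is an edge with such a label. Given $\mathcal F_{t-1}$, the upper triangular entries of $A_t$ are independent, with means $\eta P_{ij}(1-a_{ij})/(1-sP_{ij})$.

The conditional bias of $\eta^{-1}A_t$ therefore has off-diagonal entries $P_{ij}(sP_{ij}-a_{ij})/(1-sP_{ij})$ and diagonal entries $-P_{ii}$. Its expected squared Frobenius norm is at most $2n^2\alpha^3+n\alpha^2\le\ell^C/n$.

The conditionally centred part $\Xi$ has entry variances at most $2\alpha/\eta$. Hence $\mathbb E[\|X\Xi Y\|_F^2\mid\mathcal F_{t-1}]\le(4\alpha/\eta)\|X\|_F^2\|Y\|_F^2$. As $\eta^{-1}\le\ell$, two applications of Markov's inequality give the bound. The matrix $S_t-H$ is a multiple of $\eta^{-1}A_t-P$ by a factor at most one. ∎

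We apply Lemma 2 only $O(\ell^{17})$ times, so whp all applications succeed.

**Lemma 3.** *Whp $\|\Pi H\|\le\rho^2+o(1)$.*

*Proof.* Let $U=(u_1,\dots,u_m)$ contain the orthonormal eigenvectors of $H$ whose eigenvalues satisfy $|\lambda_a|\ge\rho$, and let $\Lambda={\rm diag}(\lambda_a)$. Then $m\le w$. We may assume $m\ge1$. Write $F=F_L$ and $\hat u_a=\lambda_a^{-L}Fu_a$. Since $U=HU\Lambda^{-1}$, Lemma 1 gives
$$\|FH\|+\|FU\|_F\le\ell^{CL},\qquad\|\hat u_a\|\le\ell,\qquad\|U^\top FH-\Lambda^{L+1}U^\top\|\le\delta_L,\tag{S.1}$$
$$\|FHz\|\le\ell\rho^{L+1}\|z\|\quad\text{whenever }U^\top z=0.\tag{S.2}$$

Let $\Omega_1$ consist of the first $m$ columns of $\Omega$. Define
$$V_0=F_{L'}\Omega_1(U^\top F_{L'}\Omega_1)^{-1},\qquad V_t=FS_tV_{t-1}(U^\top FS_tV_{t-1})^{-1},$$
with $V_t=0$ if the inverse does not exist. The matrix $V_t$ is $\mathcal F_t$-measurable, and its columns lie in the range of $Y_t$. We claim that for a constant $C_1$ and all $t\le T$,
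$$U^\top V_t=I,\qquad\|V_t\|_F\le\ell^{C_1(t+1)}\sqrt n\,\rho^{-L'}\le\sqrt n\,\rho^{-L'/2}.\tag{S.3}$$
The last inequality holds because $T\log\ell=o(L')$.

*Initial step.* Lemma 1 gives $\|U^\top F_{L'}U-\Lambda^{L'}\|\le\delta_{L'}=o(1)$, so $\sigma_m(U^\top F_{L'})\ge\rho^{L'}/2$. Given $A_0$, the matrix $U^\top F_{L'}\Omega_1$ is distributed as $(U^\top F_{L'}^2U)^{1/2}G$ with $G$ standard Gaussian. Whp its inverse has norm at most $\ell^C\rho^{-L'}$. Also $\|F_{L'}\Omega_1\|_F\le\ell^C\sqrt n$ whp. This proves (S.3) for $t=0$.

*Induction step.* Assume (S.3) at $t-1$. Put $W=FS_tV_{t-1}$ and $x=V_{t-1}e_a$. Then $U^\top(x-u_a)=0$, so $\|x\|\ge\max\{1,\|x-u_a\|\}$. Decompose
$$We_a=\lambda_a^{L+1}\hat u_a+FH(x-u_a)+F(S_t-H)x .$$
Use (S.1), (S.2), and Lemma 2 with left factors $F$ and $U^\top F$. With $\Gamma=U^\top W-\Lambda^{L+1}$, we obtain
$$\|We_a-\lambda_a^{L+1}\hat u_a\|\le\ell^C\rho^{L+1}\|x\|,\qquad\|\Gamma e_a\|\le n^{-1/2}\ell^{CL}\|x\| .$$
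Hence $\|\Gamma\|\le\ell^{CL}\rho^{-L'/2}=o(1)$, and $U^\top W$ has an inverse of norm at most $2$. It follows that $\|V_t\|\le2\|W\|_F\le\ell^{CL}\|V_{t-1}\|_F$, and so
$$\|V_t\Gamma e_a\|\le\ell^{CL}\rho^{-L'/2}\|x\|\le\|x\| .$$
The identity $V_t\Lambda^{L+1}=W-V_t\Gamma$ now yields
$$\|V_te_a-\hat u_a\|\le\ell^C(\rho/|\lambda_a|)^{L+1}\|V_{t-1}e_a\|.\tag{S.4}$$
Here $C$ depends on neither $t$ nor $C_1$. Since $\|\hat u_a\|\le\ell$, this proves (S.3) at $t$ for large enough $C_1$.

*Convergence.* Let $U_+$, $\Lambda_+$ and $\hat U$ collect the $u_a$, $\lambda_a$ and $\hat u_a$ with $|\lambda_a|\ge\rho^2$. For these indices the factor in (S.4) is at most $\rho^{-L/2}$. Iterating gives
$$\|V_Te_a-\hat u_a\|\le n\rho^{-LT/2}+2\ell\rho^{-L/2}\le n^{-1}+2\ell\rho^{-L/2}.$$
Thus $\|\Pi\hat U\|$ is smaller than every fixed power of $1/\ell$.

*The residual.* Lemma 1 also gives
$$\|H\hat U-U_+\Lambda_+\|\le\delta_L,\qquad\hat U^\top\hat U\preceq(I-\Lambda_+^{-2})^{-1}+\delta_LI .$$
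For a unit vector $z$, put $\xi=U_+^\top z$ and $c=(\Lambda_+-\Lambda_+^{-1})\xi$. Then $\|c\|\le\ell^8$, and uniformly in $z$,
$$\begin{aligned}\|Hz-\hat Uc\|^2&\le\|Hz\|^2-2\xi^\top\Lambda_+c+c^\top(I-\Lambda_+^{-2})^{-1}c+o(1)\\&=\|Hz\|^2-\xi^\top(\Lambda_+^2-I)\xi+o(1)\\&\le\rho^4(1-\|\xi\|^2)+\|\xi\|^2+o(1).\end{aligned}$$
Since $\|\Pi Hz\|\le\|Hz-\hat Uc\|+\|\Pi\hat U\|\|c\|$, the lemma follows. ∎

Complete $Q$ to an orthogonal matrix $(Q,Q_\perp)$. Put $R=Q^\top PQ_\perp$, $D=Q_\perp^\top PQ_\perp$, and
$$\Phi(\mu)=\sum_{j=0}^L\mu^{-2j-2}RD^{2j}R^\top,\qquad X(\mu)=-\sum_{j=1}^L\mu^{-2j}RD^{2j-1}R^\top .$$

**Lemma 4.** *If $\|\Phi(\mu_0)\|\le\rho$ and $\mu=\rho^2\mu_0$, then*
$$\left\|\begin{pmatrix}X(\mu)&R\\R^\top&D\end{pmatrix}\right\|\le\max\{\mu,\|D\|\}+o(\mu).$$

*Proof.* Split $D=D_1\oplus D_2$ spectrally, where $D_1$ has the eigenvalues of modulus at most $\rho\mu_0$. Split $R=(R_1,R_2)$ accordingly. The last term of $\Phi(\mu_0)$ shows that for $0\le k\le2L$,
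$$\|R_2|D_2|^kR_2^\top\|\le(\rho\mu_0)^{k-2L}\rho\mu_0^{2L+2}\le\rho^{1-2L}\mu^{k+2}.$$
Replacing $R_2$ by zero everywhere therefore changes the block matrix by $o(\mu)$.

We have $\|R\|\le\mu$ and $\|D_1\|\le\mu/\rho$. Summing the geometric series gives $X(\mu)=X_*+o(\mu)$, where $X_*=-R_1D_1(\mu^2-D_1^2)^{-1}R_1^\top$. In the same way,
$$\|R_1(\mu^2-D_1^2)^{-1}R_1^\top\|\le\|\Phi(\mu)\|+o(1)\le\rho^{-3}+o(1)\le1 .$$
For either sign, $\mu\mp D_1\succ0$, and the corresponding Schur complement is
$$\mu\mp X_*-R_1(\mu\mp D_1)^{-1}R_1^\top=\mu\big(I-R_1(\mu^2-D_1^2)^{-1}R_1^\top\big)\succeq0 .$$
So the block matrix formed from $X_*$, $R_1$ and $D_1$ has norm at most $\mu$. The remaining direct summand is $D_2$. ∎

We now finish Part I. Let $M_k=Q^\top P(\Pi P)^{k-1}Q$, so that $M_1=Q^\top PQ$ and $M_k=RD^{k-2}R^\top$ for $k\ge2$. Put $X_0=Q$ and $X_k=\Pi Z_k$. Lemma 2 with left factor $I$ gives $\|X_k\|_F\le\ell^{C(k+1)}$. By telescoping,
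$$Q^\top Z_k-M_k=\sum_{s=1}^kQ^\top(P\Pi)^{k-s}(\eta^{-1}A_{T+s}-P)X_{s-1}.$$
Applying Lemma 2 to each summand gives $\max_k\|\hat M_k-M_k\|\le n^{-1/2}\ell^{CL}$. Hence, uniformly in $\mu\ge1$,
$$\sum_{j=1}^{L+1}\mu^{-2j}\hat M_{2j}=\Phi(\mu)+o(1),\qquad\sum_{j=0}^L\mu^{-2j}\hat M_{2j+1}=M_1-X(\mu)+o(1).$$

Let $\beta=\max\{1,\|\Pi P\|\}$. Then $R^\top R+D^2\preceq\beta^2I$. For $\mu\ge\rho\beta$ this implies
$$\|\Phi(\mu)\|\le\|R(\mu^2-D^2)^{-1/2}\|^2\le\max_{|x|\le\beta}\frac{\beta^2-x^2}{\mu^2-x^2}\le\rho^{-2}.$$
Step 4 therefore selects $\mu_0\le\rho^2\beta$, and $\|\Phi(\mu_0)\|\le\rho$. In the basis $(Q,Q_\perp)$, the matrix $P-Q\hat CQ^\top$ is within $o(1)$ of the block matrix in Lemma 4. Lemmas 3 and 4 give
$$\|P-Q\hat CQ^\top\|\le(\rho^4+o(1))\beta\le\big(\rho^6(1-\epsilon)^{-1/2}+o(1)\big)\sqrt d\le(1+10\epsilon)\sqrt d.\tag{S.5}$$
In particular $\|\hat C\|\le d+2\sqrt d\le\ell^7$, so Step 5 returns this matrix.

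### Part II. Algorithm 2

We work under the following condition.

**(H)** $v\ge\ell^5/2$, and there is a deterministic matrix $U$ of orthonormal eigenvectors of $P$ with $\max_i\|U_{i*}\|\to0$ and $\|(I-UU^\top)P\|=o(\sqrt v)$.

Put $E=(A-\mathbb EA)/\sqrt v$, $V=\mathbb EE^2={\rm diag}(v_i/v)$, $W=(I-V)^{1/2}$ and $\mathcal E=\mathcal J(E,W)$. We pad $U$ with zero rows where needed.

We use the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3.2). Let $X$ be a deterministic symmetric $n\times n$ matrix plus independent centred symmetric summands of norm at most $R$. Put $\sigma^2=\|\mathbb E(X-\mathbb EX)^2\|$ and $\varsigma^2=\|{\rm Cov}(X)\|$. Let $X_{\rm free}$ be the semicircular operator with the same mean and covariance. With probability at least $1-2ne^{-t}$, every eigenvalue of $X$ lies within
$$C\big(\varsigma^{1/2}\sigma^{1/2}\ell^{3/4}+\varsigma t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big)\tag{S.6}$$
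of the spectrum of $X_{\rm free}$. We apply this to $X=X_0+uE$, with $X_0$ deterministic and $|u|\le1$. Then $\sigma\le1$ and $\varsigma,R\le v^{-1/2}$, so for $t=2\ell$ the distance (S.6) is $O(\ell^{-1/6})$.

**Lemma 5.** *Under (H), $\|\mathcal E\|\le2+o_P(1)$, and $\|U^\top\chi_k(\mathcal E)U\|=o_P(1)$ for each fixed $k\ge1$.*

*Proof.* For a pair $e=\{i,j\}$, let $B_e={\rm Var}(E_{ij})^{1/2}(e_ie_j^\top+e_je_i^\top)$. Let $c_e$ be the creation operators on the full Fock space, so that $c_e^*c_{e'}=\delta_{ee'}$. Then $E_{\rm free}=\mathsf C+\mathsf C^*$ with $\mathsf C=\sum_eB_e\otimes c_e$. We identify a matrix $X$ with $X\otimes1$.

For deterministic $X$ we have $\mathsf C^*X\mathsf C=\mathbb E[EXE]$. In particular $\mathsf C^*\mathsf C=V$ and $\|\mathsf C\|\le1$, so $\|E\|\le3$ whp. Moreover,
$$\|U^\top\mathsf C\|^2=\sup_{\|x\|=1}\mathbb E\|U^\top Ex\|^2\le2\max_i\|U_{i*}\|^2=o(1).\tag{S.7}$$

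Let $M(u)=I-uE+u^2V$. Its free model is $(I-u\mathsf C)^*(I-u\mathsf C)\succeq0$. Taking $u=\pm1$ in (S.6) gives $\pm E\preceq I+V+o_P(1)I$. For a block vector $x=(x_0,x_1,\dots)$, it follows that
$$|x^\top\mathcal Ex|\le|x_0^\top Ex_0|+\|Wx_0\|^2+2\sum_{j\ge1}\|x_j\|^2\le(2+o_P(1))\|x\|^2 .$$

Now fix $0<u\le1/10$ and $0<\gamma<1/2$. By (S.7), for $s\in[1/2,3/2]$ the free model of $M(u)-sUU^\top$ equals
$$(I-u\mathsf C)^*(I-sUU^\top)(I-u\mathsf C)+o(1).$$
If $|s-1|\ge\gamma$, its spectrum is at distance at least $0.8\gamma$ from zero. Apply (S.6) on a finite $\gamma/4$-net of these $s$. Whp $M(u)-sUU^\top$ is invertible for all of them.

Whp the spectrum of $M(u)$ lies in $[1/2,3/2]$. Each eigenvalue of $U^\top M(u)^{-1}U$ then has the form $1/s$ with $s\in[1/2,3/2]$ and $M(u)-sUU^\top$ singular. As $\gamma$ is arbitrary,
$$U^\top M(u)^{-1}U=I+o_P(1).\tag{S.8}$$

Expand $M(u)^{-1}=\sum_ku^kR_k$, where $R_{-1}=0$, $R_0=I$ and $R_{k+1}=ER_k-VR_{k-1}$. Whp $\|R_k\|\le4^k$ for all $k$. Suppose $U^\top R_jU=o_P(1)$ for $1\le j<k$. Then (S.8) gives $\|U^\top R_kU\|\le\sum_{j>k}4^ju^{j-k}+o_P(1)$. Since $u$ can be arbitrarily small, induction shows that $U^\top R_kU=o_P(1)$ for every $k\ge1$.

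Finally, the Chebyshev recurrence shows by induction that for $k\le\ell$ the first block column of $\chi_k(\mathcal E)$ is $(R_k,WR_{k-1},\dots,WR_0,0,\dots)$. Hence $U^\top\chi_k(\mathcal E)U=U^\top R_kU$. ∎

The function $x-f(x)$ is continuous and vanishes at infinity. By the Stone–Weierstrass theorem it is a uniform limit of polynomials in $(x\pm i)^{-1}$. The resolvent identity then gives, for any self-adjoint operators $X_n,Y_n$,
$$\|X_n-Y_n\|\to0\quad\Longrightarrow\quad\|f(X_n)-f(Y_n)\|\to0.\tag{S.9}$$

**Lemma 6.** *Let $\mathcal E$ be a deterministic sequence of symmetric matrices, and let $U$ have orthonormal columns. Suppose $\|\mathcal E\|\le2+o(1)$ and $\|U^\top\chi_k(\mathcal E)U\|\to0$ for each $k\ge1$. Then for any sequence of diagonal matrices $\Lambda$,*
$$\|f(\mathcal E+U\Lambda U^\top)-U\Lambda U^\top\|\le1+2\epsilon+o(1).$$

*Proof.* Let $J$ be the adjacency operator of the half-line $\{0,1,\dots\}$, and let $J_\lambda=J+\lambda e_0e_0^\top$. Outside $[-2,2]$, the spectrum of $J_\lambda$ is empty if $|\lambda|\le1$. Otherwise it is the simple eigenvalue $\lambda+\lambda^{-1}$, with unit eigenvector $\psi=\sqrt{1-\lambda^{-2}}\,(\lambda^{-k})_{k\ge0}$. We claim that
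$$\|f(J_\lambda)-\lambda e_0e_0^\top\|\le1+2\epsilon.\tag{S.10}$$
If $|\lambda|\ge1+2\epsilon$, the left side is $|\lambda|\,\|\psi\psi^\top-e_0e_0^\top\|=1$. Otherwise the two operators are semidefinite of the same sign and have norm at most $|\lambda|$.

Let $m$ be the number of columns of $U$, and put $U_k=\chi_k(\mathcal E)U$. Since $\chi_j\chi_k=\chi_{|j-k|}+\chi_{|j-k|+2}+\dots+\chi_{j+k}$, we can choose $b\to\infty$ so slowly that $(U_0,\dots,U_b)$ has Gram matrix $I+o(1)$.

Let $\mathsf J=J\otimes I_m$, $U_k'=e_k\otimes I_m$ and $\tilde{\mathcal E}=\mathcal E\oplus\mathsf J$. Define $X=(X_0,X_1,\dots)$ by
$$X_k=\begin{pmatrix}\cos(\varphi_k)U_k\\ \sin(\varphi_k)U_k'\end{pmatrix},\qquad\varphi_k=\frac\pi2\min\{k/b,1\}.$$
Then $X^\top X=I+o(1)$. Both $U_k$ and $U_k'$ obey the Chebyshev recurrence, and consecutive angles differ by at most $\pi/(2b)$. Hence $\|\tilde{\mathcal E}X-X\mathsf J\|=O(1/b)$.

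Project the blocks $X_k$, $k\ge1$, orthogonally to $X_0$, and replace them jointly by their polar factor. This changes $X$ by $o(1)$, keeps $X_0$, and makes $X$ an isometry. With $\Pi'=I-XX^\top$ we get
$$\tilde{\mathcal E}=X\mathsf JX^\top+\Pi'\tilde{\mathcal E}\Pi'+o(1).$$
So $\tilde{\mathcal E}+X_0\Lambda X_0^\top$ is within $o(1)$ of an orthogonal sum of the operators $J_{\Lambda_{aa}}$ and one operator of norm at most $2+o(1)$, on which $f$ vanishes. Now apply (S.9) and (S.10), noting that $f(\tilde{\mathcal E}+X_0\Lambda X_0^\top)=f(\mathcal E+U\Lambda U^\top)\oplus0$. ∎

**Lemma 7.** *Assume (H) and $\max_i|\hat v_i-v_i|=o_P(v)$. Then the output of Algorithm 2 has error at most $(1+2\epsilon+o_P(1))\sqrt v$.*

*Proof.* Put $\Lambda=U^\top PU/\sqrt{\hat v}$. The assumptions give $\mathcal A=\mathcal E+U\Lambda U^\top+o_P(1)$. Apply Lemma 6 and (S.9) along subsequences on which this error and those in Lemma 5 vanish almost surely. We obtain
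$$\|f(\mathcal A)-U\Lambda U^\top\|\le1+2\epsilon+o_P(1).$$
It remains to show that $Qf(Q^\top\mathcal AQ)Q^\top=f(\mathcal A)+o_P(1)$.

Let $\mathcal U$ contain the $K'$ eigenvectors of $\mathcal A$ with the largest absolute eigenvalues. By Weyl's inequality, all other eigenvalues have modulus at most $2+o_P(1)$. On these, whp $|\chi_q|\le(q+1)(1+o(1))^q=n^{o(1)}$.

Let $O$ be the spectral projection of $\mathcal A$ on $\{|x|\ge\rho+\rho^{-1}\}$. Its range lies in that of $\mathcal U$, and on this set $|\chi_q|\ge\rho^q\ge n^{10}$. Given a unit vector $y$ in the range of $O$, choose $z$ in that range with $\chi_q(\mathcal A)z=y$. Then $\|z\|\le n^{-10}$.

Put $\omega=\Omega(\mathcal U^\top\Omega)^{-1}\mathcal U^\top z$, so that $\omega=z+(I-\mathcal U\mathcal U^\top)\omega$. Whp $\|\Omega\|\|(\mathcal U^\top\Omega)^{-1}\|\le n^2$, and then $\|\chi_q(\mathcal A)\omega-y\|\le n^{-7}$. Thus $S=QQ^\top$ satisfies $\|SO-O\|\le n^{-7}$.

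Let $O'=I-O$. Since $\|\mathcal A\|\le n+2$,
$$S\mathcal AS=O\mathcal AO+O'SO'\mathcal AO'SO'+o(1).$$
The second term acts on the range of $O'$ and has norm at most $\rho+\rho^{-1}$, so $f$ vanishes on it. By (S.9), $Qf(Q^\top\mathcal AQ)Q^\top=f(S\mathcal AS)=f(\mathcal A)+o_P(1)$. ∎

### Part III. Conclusion

By Bernstein's inequality, whp Algorithm 1 is selected if $d<\ell^5$, and Algorithm 2 is selected if $d>2\ell^6$. Passing to subsequences, it suffices to prove (4.1) for Algorithm 1 when $d\le2\ell^6$, and for Algorithm 2 when $d\ge\ell^5$.

Let $d\le2\ell^6$. If $n\alpha_n\le\ell^{16}$, use (S.5). Otherwise Step 5 bounds the error by $\ell^7+2\ell^6\le\sqrt{n\alpha_n/\ell}$.

Let $d\ge\ell^5$. Since $\alpha_n\to0$, we have $v=(1+o(1))d$, and Bernstein's inequality gives $\max_i|\hat v_i-v_i|=o_P(v)$. Let $U$ contain the eigenvectors of $P$ with absolute eigenvalue at least $\alpha_n^{1/4}\sqrt d$. Then
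$$\alpha_n^{1/2}d\,\|U_{i*}\|^2\le\|P_{i*}\|^2\le\alpha_nd .$$
So (H) holds, and Lemma 7 applies. ∎

## Proof of Theorem 2

We may condition on the internal randomness of the estimator. Choose $\theta<1$ with $\theta^2>1-\epsilon$. Put $p=\theta^2d_n/n$ and $s=\sqrt{np(1-p)}$, so that $s\ge\theta\nu_n$.

(a) Let $x$ be uniform on $\{\pm n^{-1/2}\}^n$, and let $P=p\mathbf 1\mathbf 1^\top+\theta s\,xx^\top$. Since $np\ge\theta^2$, we have $\theta s\le np$, and the entries lie in $[0,2p]$. They equal $(1+o(1))p$ if $d_n\to\infty$. The row sums are uniformly $np(1+O_P(n^{-1/2}))$. Thus whp $P$ belongs to the stated class.

Let $\mathcal L_x$ be the likelihood ratio with respect to the Erdős–Rényi law with parameter $p$, whose expectation we denote by $\mathbb E_0$. Then
$$\mathbb E_0\mathcal L_x\mathcal L_{x'}=\prod_{i<j}(1+\theta^2nx_ix_jx_i'x_j')\le\exp\big(\theta^2n\langle x,x'\rangle^2/2\big).$$
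For independent $x,x'$, the even moments of $Z=\sqrt n\langle x,x'\rangle$ are at most those of a standard normal variable. Therefore
$$\mathbb E_0\big\|\mathbb E_x[\mathcal L_xxx^\top]\big\|_F^2\le n^{-1}\mathbb E\big[Z^2e^{\theta^2Z^2/2}\big]\le n^{-1}(1-\theta^2)^{-3/2}.$$

Let $S$ project onto the span of $\mathbf 1$ and the columns of $M$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|Sx\|^2=\mathbb E_0\big\langle S,\mathbb E_x[\mathcal L_xxx^\top]\big\rangle\le(1-\theta^2)^{-3/4}\sqrt{(r_n+1)/n}\to0 .$$
Hence $\|M-P\|\ge\|(I-S)P\|=\theta s\|(I-S)x\|\ge(\theta^2-o_P(1))\nu_n$.

(b) Choose a finitely supported, mean-zero prior $\pi$ on some interval $[-a,a]$ whose Bayes risk $b$, for estimating $t$ from $N(t,1)$ in squared loss, exceeds $\theta^2$. Such a prior exists because the prior $N(0,\kappa)$ has risk $\kappa/(1+\kappa)$, and the risk is continuous under discretization (Wu and Verdú, 2012).

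Draw $t_1,\dots,t_n$ independently from $\pi$, and set $P_{ij}=p+s(t_i+t_j)/n$. This SBM has rank at most two, boundedly many communities, and entries $(1+o(1))p\le d_n/n$.

Condition on all $t_j$ with $j\ne i$. Only row $i$ of $A$ depends on $t_i$. Its Fisher information is $\sum_{j\ne i}s^2/(n^2P_{ij}(1-P_{ij}))\to1$, and each term of its log-likelihood ratio is $O(1/s)=o(1)$. By Taylor expansion and the central limit theorem, the likelihood ratios $\mathcal L_t$ of $t_i=t$ against $t_i=0$ converge jointly in law, under $t_i=0$, to $e^{tZ-t^2/2}$ with $Z\sim N(0,1)$. The convergence is uniform in $i$ and in the conditioning.

The conditional Bayes risk is the expectation, under $t_i=0$, of $\min_c\sum_t\pi(t)\mathcal L_t(t-c)^2$. This is a nonnegative continuous function of the ratios. By Fatou's lemma the risk is at least $b-o(1)$.

Let $\hat t$ be $(M\mathbf 1-np\mathbf 1)/s$, clipped coordinatewise to $[-a,a]$, and let $Y=\|\hat t-t\|^2/n$. Then $Y\le4a^2$ and $\mathbb EY\ge b-o(1)$. So $Y\ge(b+\theta^2)/2$ with probability bounded away from zero. Finally, $P\mathbf 1=np\mathbf 1+s(t+\bar t\,\mathbf 1)$, where the average $\bar t$ is $o_P(1)$. Thus $\|M-P\|\ge s(\sqrt Y-|\bar t|)$, which exceeds $\theta^2\nu_n$ with probability bounded away from zero. ∎

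## Proof of Theorem 3

On the event (4.1), $\|\hat P-P\|_F^2\le2K'\Psi^2$. Let $\bar P$ be obtained by replacing each row of $\hat P$ by its centroid. Since $P$ has at most $K$ distinct rows, optimality gives $\|\bar P-P\|_F\le2\|\hat P-P\|_F$. The set $S=\{i:\|\bar P_{i*}-P_{i*}\|\ge\Delta/2\}$ therefore satisfies
$$|S|\le32K'\Psi^2/\Delta^2<\min_kn_k .$$
Every community has a node outside $S$, and nodes outside $S$ from different communities have different centroids. There are only $K$ centroids, so the two partitions agree outside $S$. Hence $L_1\le|S|/\min_kn_k$. ∎

## Proof of Theorem 5

Let $U$ contain all eigenvectors of $P$ with nonzero eigenvalue. Its columns are constant on communities, so $\|U_{i*}\|\le\tau_n^{-2}$. Also $v\asymp d$, and $d_{\max}\asymp d$ whp. Thus (H) holds. By Lemma 7 it suffices to show that $\max_i|\hat v_i-v_i|=o_P(v)$.

By Halko et al. (2011, Theorem 9.2 and Corollary 10.9), with probability at least $1-6r^{-r}$ the pilot basis satisfies
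$$\|(I-QQ^\top)A\|\le\big(1+11\sqrt{(K'+r)n}\big)^{1/(2q+1)}\sigma_{K'+1}(A).$$
Whp $\sigma_{K'+1}(A)\le\|A-P\|\le4\sqrt v$. Hence $\|\tilde A^{\rm rp}-P\|\le C\sqrt v$, and the definition of $\Pi_0$ gives
$$\|(I-\Pi_0)P\|\le C\tau_n\sqrt v,\qquad\|\Pi_0(I-UU^\top)\|\le C/\tau_n .$$
Since $P=PUU^\top$, the first bound yields $\|(I-\Pi_0)Pe_i\|\le C\sqrt v/\tau_n$. The second yields $\|\Pi_0Ee_i\|\le\|U^\top Ee_i\|+C/\tau_n$.

Now $\mathbb E\|U^\top Ee_i\|^2\le\tau_n^{-4}$. Moreover, $\|U^\top Ee_i\|$ is a convex $1$-Lipschitz function of independent variables bounded by $v^{-1/2}$. Talagrand's concentration inequality and a union bound give $\max_i\|U^\top Ee_i\|=o_P(1)$.

Consequently, uniformly in $i$,
$$(I-\Pi_0)Ae_i/\sqrt v=Ee_i+o_P(1).$$
By Bernstein's inequality, $\|Ee_i\|^2=v_i/v+o_P(1)$ uniformly in $i$, which completes the proof. ∎
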